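\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Trilevel and Multilevel Optimization\\ under Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free oracle complexity of nested convex problems with a strongly convex top layer and any number $N$ of lower layers. Layer $i$ satisfies an error bound with a general modulus $\psi_i$, at most quadratic for the bottom layer. The complexity is governed by the composition $\Psi=\psi_1\circ\dots\circ\psi_N$. Locating the solution to accuracy $\eps$ takes of the order of $\eps^2/\Psi(\eps^2)$ calls when the layers are given by non-expansive maps, and $\sigma^2\eps^2/\Psi(\eps^2)^2$ further calls under noise of variance $\sigma^2$. It takes of the order of $\eps/\sqrt{\Psi(\eps^2)}$ calls when the layers are composite functions with gradient and proximal oracles. The bounds match up to constant factors in the number of calls and in $\eps$, and the lower bounds hold for all randomized methods. In the first two settings, sequential averaging is optimal at every depth. For trilevel problems with quadratic growth, the three optimal rates are $k^{-1/6}$, $k^{-1/14}$ and $k^{-1/3}$, and each further layer roughly halves the exponents.
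\end{abstract}

\section{Introduction}

In a hierarchical optimization problem, each objective is minimized over the solutions of the problem below it. With two layers, the convex case has a well-developed theory of first-order methods. Shafiei, Kungurtsev and Marecek \cite{SKM} proposed a method for any number of layers, which averages one fixed-point map per layer with weights that vanish at different speeds. They studied its rate of convergence and suggested a stochastic version as future work.

From the third layer on, errors compound. A point slightly outside the bottom solution set can have a better middle objective than every feasible point. It can therefore be much further from the middle solution set, and the effect repeats at each layer. This article answers two questions: how fast can any method solve a problem of a given depth, and does the averaging iteration attain that rate?

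The remainder of Section~1 describes the problem, the results and earlier work. Section~2 analyzes the averaging iteration at any depth, with or without noise. Section~3 proves matching lower bounds and contains the main result. Section~4 determines the complexity of composite problems, for which acceleration is possible.

\subsection{The Problem}

Let $X_0=\RR^n$. The \emph{composite multilevel problem} with $N$ lower layers is to find
\begin{equation}\label{prob:opt}
x^*=\argmin_{x\in X_N}\omega(x),\qquad
X_i=\argmin_{x\in X_{i-1}}\,[\phi_i(x):=f_i(x)+g_i(x)],\quad i=1,\dots,N.
\end{equation}
Here $\omega$ is smooth and strongly convex, each $f_i$ is smooth and convex, and each $g_i$ is convex and possibly non-smooth. The trilevel problem is the case $N=2$.

For a map $T$ and a closed convex set $\Omega$, write
\[
VI(T,\Omega)=\{x\in\Omega:\ \ip{x-T(x)}{y-x}\ge0\ \ \forall y\in\Omega\}.
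\]
Given non-expansive maps $T_1,\dots,T_N$ and a contraction $S$, the \emph{multilevel fixed-point problem} is to find
\begin{equation}\label{prob:fix}
x^*\in VI(S,X_N),\qquad X_i=VI(T_i,X_{i-1}),\quad i=1,\dots,N.
\end{equation}
Note that $X_1=\Fix(T_1)$. The two problems agree when the maps are the proximal-gradient maps of the layers and $g_i=0$ for $i\ge2$. We never assume that the layers have a common minimizer or fixed point.

Suppose that, on $X_{i-1}$, the $i$th layer grows at least like $\psi_i(d(x,X_i))$, and put $\Psi=\psi_1\circ\dots\circ\psi_N$. We show that the whole hierarchy costs as much as a single strongly convex or strongly monotone problem with condition number $\eps^2/\Psi(\eps^2)$. Table~\ref{tab:results} summarizes the results. No logarithmic factors are lost.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c|c|c}
 & Calls for & Rate for & \multicolumn{2}{c|}{All $p_i=2$} & \\
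Oracle & accuracy $\eps$ & $\psi_i(t)\propto t^{p_i}$ & $N=2$ & $N=3$ & Result\\ \hline
Non-expansive maps & $\eps^2/\Psi(\eps^2)$ & $k^{-1/(2P-2)}$ & $k^{-1/6}$ & $k^{-1/14}$ & Thm.~\ref{thm:main}\\
Maps with unit noise & $\eps^2/\Psi(\eps^2)^2$ & $k^{-1/(4P-2)}$ & $k^{-1/14}$ & $k^{-1/30}$ & Thm.~\ref{thm:main}\\
Gradient and prox & $\eps/\sqrt{\Psi(\eps^2)}$ & $k^{-1/(P-1)}$ & $k^{-1/3}$ & $k^{-1/7}$ & Thm.~\ref{thm:composite}
\end{tabular}
\caption{Optimal complexities, and optimal rates for the distance to $x^*$ after $k$ calls. Here $P=p_1\cdots p_N$, with $p_1\ge2$ and $p_i\ge1$. Every entry is both an upper and a lower bound.}
\label{tab:results}
\end{table}

Two constructions give the lower bounds. The first uses linear middle layers to magnify a tiny uncertainty about $X_1$ by as much as the error bounds permit. The second is a non-expansive map that performs one pass of bubble sort. It satisfies a linear error bound, yet it reveals only one of the constraints that define its fixed-point set per call.

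\subsection{Related Work}

The closest work is \cite{SKM}, which extends the BiG-SAM method of Sabach and Shtern \cite{SS} and the viscosity method \cite{Xu} to several layers. Its revised version \cite{SKMrev} withdraws the rates first claimed for the trilevel solution. For two lower layers without a common minimizer, it proves a rate of $\mathcal O(k^{-1/6})$ under error bounds. When their solution sets are affine, it proves a rate of $\mathcal O(k^{-1/2})$, the best possible for that iteration with polynomial step sizes. It also observes that, for a non-smooth middle layer, the limit need not solve \eqref{prob:opt}. We show that, under linear regularity of each layer, no method improves on the exponent $1/6$, and we find the optimal exponent at every depth. We also solve \eqref{prob:opt} itself at the optimal rate.

Asymptotic convergence with three or more layers was studied by Cabot \cite{Cabot}, who tied several vanishing parameters to growth conditions, and by Iiduka \cite{Iiduka}. Most quantitative results concern two layers. Barros et al.\ \cite{Barros} give rates for Halpern iterations under H\"older error bounds, with exponent $1/2$ in the linearly regular case. Chen et al.\ \cite{Chen} analyze accelerated penalty methods with warm starts under H\"older error bounds; for $N=1$, our method in Section~4 is of this type. Rates for two nested variational inequalities appear in \cite{CMS,DMSS}. Zhang et al.\ \cite{Zhang} show that, without further assumptions, zero-respecting methods admit no uniform rate for the absolute error in the upper objective. Compositions of error bounds are familiar from conic feasibility problems \cite{Sturm,LLP}.

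The lower bounds for fixed-point iterations in \cite{PR} concern the residual of one map, rather than the selection of a fixed point under an error bound. Our lower bounds borrow three standard devices: smoothed maxima of linear functions \cite{NY,GN}, random rotations against randomized methods \cite{WS}, and noise that reveals a direction only with small probability \cite{Arjevani}.

\subsection{Examples}

\begin{enumerate}
\item \emph{Quadratic growth.} Let every $\phi_i$ be finite, convex and piecewise linear-quadratic, as for LASSO objectives on data sets of decreasing priority. Then every $X_i$ is a polyhedron, and every layer grows quadratically on bounded sets \cite{Li}. Over all problems with quadratic growth, the optimal rate is $k^{-1/(2^{N+1}-2)}$ for \eqref{prob:fix} and $k^{-1/(2^N-1)}$ for \eqref{prob:opt}.
\item \emph{Flat layers.} If every $\psi_i(t)$ is proportional to $e^{-2/t}$, the complexity is an $N$-fold iterated exponential of a quantity of order $\eps^{-2}$.
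\item \emph{The maps do not determine the solution of \eqref{prob:opt}.} Let $N=n=2$ and $\phi_1=\frac14(x_1+x_2-1)^2$. Take $(f_2,g_2)$ to be either $(\frac14x_1^2,\frac12x_2^2)$ or $(\frac14x_2^2,\frac12x_1^2)$. In both cases $\prox_{g_2}(x-\nabla f_2(x))=x/2$, but the solutions are $(\frac23,\frac13)$ and $(\frac13,\frac23)$. For this reason, Section~4 gives separate access to $\nabla f_i$ and to the proximal maps of $g_i$.
\end{enumerate}

\subsection{Preliminaries}

Norms are Euclidean, $\BB(x,r)$ is a closed ball, $P_\Omega$ is the projection onto $\Omega$, and $r_+=\max\{r,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We put $d_i(x)=d(x,X_i)$, so that $d_0=0$. We use the following standard facts; see \cite{BC,Beck}.
\begin{itemize}
\item If $T$ is non-expansive, then $A=I-T$ is $2$-Lipschitz, $VI(T,\Omega)$ is closed and convex, and
\begin{equation}\label{eq:coco}
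\ip{A(x)-A(y)}{x-y}\ge\tfrac12\|A(x)-A(y)\|^2 .
\end{equation}
\item If $S$ is a contraction with coefficient $1-\mu$, then $I-S$ is $\mu$-strongly monotone, and $VI(S,\Omega)$ is a single point when $\Omega\neq\emptyset$.
\item The maps $P_\Omega$ and $2P_\Omega-I$ are non-expansive. In particular, $P_{X_i}$ maps each ball centred at $x^*$ into itself.
\item Let $g$ be proper, lower semi-continuous and convex. Its Moreau envelope $g^t(x)=\min_y\{g(y)+\frac1{2t}\|x-y\|^2\}$ is convex and $1/t$-smooth, with gradient $(x-\prox_{tg}(x))/t$. One has $g^t\le g$, and $g-g^t\le M^2t/2$ if $g$ is $M$-Lipschitz. The map $\prox_{tg}$ is non-expansive.
\item Let $F=f+g$ with $g$ as above and $f$ convex and $L$-smooth, and let $z$ minimize $F$. Then $m$ iterations of FISTA from $x^0$ yield a point $x^m$ with
\begin{equation}\label{eq:fista}
F(x^m)-F(z)\le 2L\|x^0-z\|^2/m^2;
\end{equation}
see \cite{BT} and \cite[Theorem 10.34]{Beck}. Each iteration evaluates $\nabla f$ and $\prox_{g/L}$ once.
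\end{itemize}

\section{Convergence Analysis for Multilevel Fixed-Point Problems}

In this section and the next, we consider problem \eqref{prob:fix}. We write $T_{N+1}=S$ and $A_i=I-T_i$, and we measure the error in layer $i$ by the gap
\[
\Gamma_i(x)=\ip{A_i(x)}{x-x^*},\qquad i=1,\dots,N+1.
\]

\subsection{Assumptions and the Algorithm}

\begin{defin}
Functions $\psi_1,\dots,\psi_N:[0,1]\to[0,1]$ are \emph{moduli} if $\psi_i(0)=0$, each $\psi_i(t)/t$ is positive and non-decreasing on $(0,1]$, and $\psi_1(t)/t^2$ is non-decreasing.
\end{defin}

The main example is $\psi_i(t)=\eta_it^{p_i}$ with $\eta_i\in(0,1]$, $p_i\ge1$ and $p_1\ge2$. For $\theta,t\in[0,1]$, the definition gives
\begin{equation}\label{eq:homog}
\psi_i(\theta t)\le\theta\psi_i(t),\qquad \psi_1(\theta t)\le\theta^2\psi_1(t),\qquad \Psi(\theta t)\le\theta^2\Psi(t).
\end{equation}

\begin{assume}\label{as:fix}
For given moduli $\psi_1,\dots,\psi_N$ and $\mu\in(0,1]$:
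\begin{enumerate}
\item[(i)] $T_1,\dots,T_N$ are non-expansive, $S$ is a contraction with coefficient $1-\mu$, and $X_N\ne\emptyset$;
\item[(ii)] $\|x^*\|\le\frac12$, and $\|A_i(x^*)\|\le1$ for $i=1,\dots,N+1$;
\item[(iii)] for $i=1,\dots,N$ and all $x\in\BB(x^*,1)$,
\begin{equation}\label{eq:growth}
\Gamma_i(x)+d_{i-1}(x)\ge\psi_i(d_i(x)).
\end{equation}
\end{enumerate}
\end{assume}

The numerical constants only fix the units. One can rescale $x$, and one can replace $T_i$ by a relaxation $I-cA_i$ with $c\in(0,1]$ without changing any solution set. Condition (iii) follows from the usual error bounds, as the next lemma shows. Its part (b) imposes on every layer the bounded linear regularity that \cite{SKM} imposes on the bottom one.

\begin{lem}\label{lem:eb}
Let Assumption~\ref{as:fix}(i),(ii) hold, let $i\le N$, and put $\BB=\BB(x^*,1)$.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma_i$ is $M$-Lipschitz on $\BB$ and $\Gamma_i\ge b\,d_i^p$ on $X_{i-1}\cap\BB$, where $M,p\ge1$ and $b>0$. Then $\Gamma_i/(M+pb)$ satisfies \eqref{eq:growth} with $\psi_i(t)=bt^p/(M+pb)$.
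\item[(b)] Suppose that, for some $\vartheta\ge1$,
\begin{equation}\label{eq:linreg}
d_i(x)\le\vartheta\|x-P_{X_{i-1}}T_i(x)\|\qquad\forall x\in X_{i-1}\cap\BB .
\end{equation}
Then the relaxation $I-A_i/6$ satisfies \eqref{eq:growth} with $\psi_i(t)=t^2/(12\vartheta^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $\Gamma_i-b\,d_i^p$ is $(M+pb)$-Lipschitz on $\BB$. For $x\in\BB$, it is non-negative at $P_{X_{i-1}}(x)\in\BB$. Hence $\Gamma_i+(M+pb)d_{i-1}\ge b\,d_i^p$ on $\BB$.

(b) Let $x\in X_{i-1}\cap\BB$, $y=P_{X_{i-1}}T_i(x)$ and $a=A_i(x^*)$. Since $x^*\in X_i$, we have $\ip a{y-x^*}\ge0$. The projection inequality and \eqref{eq:coco} give
\[
\|x-y\|^2\le\ip{A_i(x)}{x-y}\le\tfrac12\|A_i(x)-a\|^2+\tfrac12\|x-y\|^2+\ip a{x-x^*}\le\Gamma_i(x)+\tfrac12\|x-y\|^2 .
\]
Thus $\Gamma_i(x)\ge d_i(x)^2/(2\vartheta^2)$. On $\BB$ we have $\|A_i\|\le3$, so $\Gamma_i$ is $5$-Lipschitz there. The argument of (a) gives $\Gamma_i+6d_{i-1}\ge d_i^2/(2\vartheta^2)$ on $\BB$.
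\end{proof}

A \emph{call} at $x$ returns vectors $\widehat T_i(x)=T_i(x)+\xi_i$ for all $i\le N+1$. Conditionally on the past, $\EE\xi_i=0$ and $\EE\|\xi_i\|^2\le\sigma^2$. The exact oracle has $\sigma=0$. The complexity will be expressed through
\[
Q_\sigma(\tau)=\frac{\tau}{\Psi(\tau)}+\frac{\sigma^2\tau}{\Psi(\tau)^2},\qquad \tau\in(0,1].
\]
By \eqref{eq:homog}, $Q_\sigma$ is non-increasing, $Q_\sigma\ge1$, and $Q_\sigma(4\tau)\le Q_\sigma(\tau)/4$ for $\tau\le\frac14$.

For $\tau\in(0,1]$, define tolerances from the top layer downwards, and then weights:
\begin{equation}\label{eq:weights}
t_N=\tau,\qquad t_{i-1}=\psi_i(t_i)\quad(1\le i\le N),\qquad
\lambda_i=2^{1-i}\frac{t_0}{t_{i-1}}\quad(1\le i\le N+1).
\end{equation}
We abbreviate $\lambda=\lambda_{N+1}=2^{-N}t_0/\tau$. We have $t_0=\Psi(\tau)$, $t_0\le t_1^2$ and $t_0\le t_1\le\dots\le t_N$. Therefore
\begin{equation}\label{eq:sums}
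\lambda_1=1,\qquad \sum_{i\ge2}\lambda_i\le\frac{t_0}{t_1}\le\sqrt{t_0},\qquad
\sum_{i\ge2}\frac{\lambda_i}{t_{i-1}}\le1,\qquad \sum_{i\ge1}\lambda_it_{i-1}\le2t_0 .
\end{equation}

Algorithm~\ref{alg:sam} is the averaging iteration of \cite{SKM} with these weights, a relaxed bottom map, and a projection onto a ball. By \eqref{eq:sums}, the point that is projected is a convex combination.

\begin{algorithm}[t]
\caption{Sequential Averaging for Multilevel Fixed-Point Problems}\label{alg:sam}
\textbf{Input:} the moduli $\psi_1,\dots,\psi_N$ and the constants $\mu$, $\sigma$.\\
\textbf{Initialization:} $x:=0$.\\
\textbf{For} $j=1,2,\dots$ \textbf{do}
\begin{itemize}
\item[] Put $\tau=\tau_j:=2^{-N-8}\mu\,4^{-j}$, compute \eqref{eq:weights}, and put $\gamma=t_0/(9(t_0+\sigma^2))$.
\item[] Put $\alpha_1=2\gamma$, and $\alpha_i=\gamma\lambda_i$ for $2\le i\le N+1$. Repeat $\lceil2/(\gamma\lambda\mu)\rceil$ times:
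\[
x:=P_{\BB(0,1/2)}\Big(\Big(1-\sum_{i=1}^{N+1}\alpha_i\Big)x+\sum_{i=1}^{N+1}\alpha_i\widehat T_i(x)\Big).
\]
\item[] Output $x^{[j]}:=x$.
\end{itemize}
\textbf{End For}
\end{algorithm}

\subsection{Properties of the weighted gap}

The weights are chosen so that the growth of each layer pays for the amount by which the next gap can be negative. Define the $2$-Lipschitz functions
\[
\ell_i=\frac{t_{i-1}}{t_i}\,d_i-d_{i-1}\quad(1\le i\le N),\qquad \ell_{N+1}=-d_N .
\]

\begin{lem}\label{lem:tele}
Condition \eqref{eq:growth} implies $\Gamma_i\ge\ell_i-t_{i-1}$ on $\BB(x^*,1)$ for $i\le N$. Moreover,
\begin{equation}\label{eq:tele}
\sum_{i=1}^{N+1}\lambda_i\ell_i=t_0\sum_{i=1}^N2^{-i}\frac{d_i}{t_i}\ge0 .
\end{equation}
Consequently, under Assumption~\ref{as:fix},
\begin{equation}\label{eq:gap}
\sum_{i=1}^{N+1}\lambda_i\Gamma_i(x)\ge\lambda\mu\|x-x^*\|^2-2t_0\qquad\forall x\in\BB(x^*,1).
\end{equation}
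\end{lem}

\begin{proof}
For $d\in[0,1]$ we have $\psi_i(d)\ge(t_{i-1}/t_i)d-t_{i-1}$. For $d\ge t_i$ this follows from the monotonicity of $\psi_i(t)/t$, and for $d\le t_i$ the right-hand side is non-positive. This proves the first claim. The coefficient of $d_i$ on the left of \eqref{eq:tele} is $\lambda_it_{i-1}/t_i-\lambda_{i+1}=2^{-i}t_0/t_i$.

For the top layer, $\ip{A_{N+1}(x^*)}{P_{X_N}(x)-x^*}\ge0$ and $\|A_{N+1}(x^*)\|\le1$. Strong monotonicity therefore gives $\Gamma_{N+1}(x)\ge\mu\|x-x^*\|^2+\ell_{N+1}(x)$. Summing with the weights $\lambda_i$ and using \eqref{eq:sums} yields \eqref{eq:gap}.
\end{proof}

\subsection{Convergence analysis under the error bounds}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:fix}, Algorithm~\ref{alg:sam} satisfies $\EE\|x^{[j]}-x^*\|^2\le4^{-j-1}$. It produces $x^{[j]}$ after at most $26\cdot2^N\mu^{-1}Q_\sigma(\tau_j)$ calls.
\end{thm}

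\begin{proof}
Consider a step from $x\in\BB(0,\frac12)\subseteq\BB(x^*,1)$ to $x^+$. The point that is projected is $x-\gamma G+\gamma\xi$, where
\[
G=A_1(x)+\sum_{i=1}^{N+1}\lambda_iA_i(x),\qquad \xi=2\xi_1+\sum_{i\ge2}\lambda_i\xi_i,\qquad \EE\|\xi\|^2\le9\sigma^2 .
\]
Since $A_1(x^*)=0$, \eqref{eq:coco} gives $\|A_1(x)\|^2\le2\Gamma_1(x)$. Also $\|A_i(x)\|\le3$ for all $i$. By \eqref{eq:sums},
\[
\|G\|^2\le8\|A_1(x)\|^2+18t_0\le16\Gamma_1(x)+18t_0 .
\]
Together with \eqref{eq:gap}, this gives, conditionally on the past,
\begin{align}
\EE\|x^+-x^*\|^2&\le(1-2\gamma\lambda\mu)\|x-x^*\|^2-(2\gamma-16\gamma^2)\Gamma_1(x)+4\gamma t_0+18\gamma^2t_0+9\gamma^2\sigma^2\nonumber\\
&\le(1-2\gamma\lambda\mu)\|x-x^*\|^2+7\gamma t_0.\label{eq:step}
\end{align}
The second inequality uses $\gamma\le\frac19$ and $9\gamma\sigma^2\le t_0$.

Put $x^{[0]}=0$, for which the claimed error bound holds. Iterating \eqref{eq:step} over stage $j$, we obtain by induction
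\[
\EE\|x^{[j]}-x^*\|^2\le e^{-4}4^{-j}+\frac{7t_0}{2\lambda\mu}=\Big(e^{-4}+\frac7{512}\Big)4^{-j}\le4^{-j-1}.
\]
Since $1/(\gamma\lambda)=9\cdot2^NQ_\sigma(\tau_j)$, stage $j$ makes at most $19\cdot2^N\mu^{-1}Q_\sigma(\tau_j)$ calls. These bounds grow by a factor of at least $4$ per stage, and the count follows.
\end{proof}

\begin{rem}
The stages are not essential. Let $\sigma=0$ and $\psi_i(t)=\eta_it^{p_i}$. At step $k$, choose $\tau$ so that $\gamma\lambda\mu=1/(k+k_0)$, with $k_0$ large enough that $\tau\le1$. Then $\gamma t_0=\mathcal O(k^{-1-1/(P-1)})$, and \eqref{eq:step} gives $\|x^k-x^*\|^2=\mathcal O(k^{-1/(P-1)})$. For a trilevel problem with quadratic moduli, the top and middle weights are of order $k^{-1}$ and $k^{-2/3}$.
\end{rem}

\section{Optimality of the Convergence Rate}

We now show that no method improves on Theorem~\ref{thm:upper}. Throughout this section, $\eta=10^{-5}$ and $\psi_i(1)\le\eta$ for all $i$. Thus $\psi_i(t)\le\eta t$ and $\psi_1(t)\le\eta t^2$. Any moduli satisfy this after multiplication by $\eta$.

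\subsection{Technical lemmas}

Fix $\tau\in(0,1]$ and the tolerances \eqref{eq:weights}, and put
\[
\kappa_i=4^{-i}t_i\quad(1\le i\le N),\qquad \rho=\sqrt{t_0/(16\eta)} .
\]
From $t_0\le\eta t_1^2$ and \eqref{eq:homog}, we have
\begin{equation}\label{eq:scales}
\rho\le\kappa_1\le\tfrac14,\qquad \psi_{i+1}(2\kappa_{i+1})\le\kappa_i/2\quad(1\le i<N).
\end{equation}
The construction has two parameters, an integer $K\ge1$ and a real number $\beta\ge\rho$, subject to
\begin{equation}\label{eq:budget}
K\beta^2\le\kappa_N/8 .
\end{equation}
The variable is $x=(u,s,v)\in\RR^m\times\RR\times\RR^N$. For orthonormal vectors $a_1,\dots,a_K\in\RR^m$, which the method will not know, let
\[
z_j(u)=\beta\Big(1-\frac j{2K}\Big)-\ip{a_j}u,\qquad z(u)=\max_{1\le j\le K}z_j(u).
\]
Let $h:\RR^m\to\RR$ be a convex $1$-Lipschitz function with
\begin{equation}\label{eq:h}
\frac\rho\beta z-\frac\rho8\le h\le\frac\rho\beta z .
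\end{equation}
Define a polyhedron, a decreasing sequence of convex sets, and a residual by
\begin{gather*}
\Pi=\Big\{(u,s,v):\ z(u)\le\beta,\ \ v\ge0,\ \ 0\le s\le\rho,\ \ s\le\rho\sum_{i=1}^N\frac{v_i}{\kappa_i}\Big\},\\
Y_1=\{x\in\Pi:\ h(u)\le s\},\qquad Y_{i+1}=\{x\in Y_i:\ v_i=0\}\quad(1\le i<N),\\
E(x)=d(x,\Pi)^2+\min\{(h(u)-s)_+,\rho\}^2 .
\end{gather*}
The residual vanishes exactly on $Y_1$, and $h(u)\le\rho$ on $\Pi$. The point $\bar x=(\beta\sum_ja_j,0,0)$ lies in $Y_N$, and $\|\bar x\|^2=K\beta^2\le\frac1{32}$.

The layers above the bottom one do not depend on the vectors $a_j$:
\begin{equation}\label{eq:upperlayers}
\phi_{i+1}(x)=\tfrac12v_i,\quad T_{i+1}=I-\nabla\phi_{i+1}\quad(1\le i<N),\qquad
\omega(x)=\tfrac12\|x\|^2+\tfrac12v_N,\quad S=I-\nabla\omega .
\end{equation}
The maps $T_{i+1}$ are translations and $S$ is constant. In $Y_1$, a value $h(u)=\rho$ can be paid for by taking $v_i=\kappa_i$ for any one $i$. The middle layers exclude these options one at a time, until only the most expensive one, $v_N=\kappa_N$, is left for the top layer.

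Put $\nu=\min\{\beta/(40K),\,\rho^2/(10\beta)\}$. For $1\le l\le K$, call $x$ \emph{$l$-blind} if $|\ip{a_j}u|\le\nu\|u\|$ for all $j\ge l$. If $x$ is $l$-blind and $\|x\|\le5$, then $|\ip{a_j}u|\le\beta/(8K)$ for $j\ge l$, and so
\begin{equation}\label{eq:blind}
z_j(u)\le\beta\quad(j\ge l),\qquad z_j(u)\le z_l(u)-\frac\beta{4K}\quad(j>l).
\end{equation}
The set $\Pi$ is the product of a set in $u$ and a set in $(s,v)$. The $u$-part of $P_\Pi(x)$ is $u+\sum_j(z_j(u)-\beta)_+a_j$. Under \eqref{eq:blind}, the projection $P_\Pi(x)$ therefore involves only $a_1,\dots,a_{l-1}$.

\begin{lem}\label{lem:frame}
Suppose that the bottom layer has the solution set $X_1=Y_1\cap\BB(0,2)$, and that the other layers are given by \eqref{eq:upperlayers}. Then:
\begin{enumerate}
\item[(a)] $X_N\neq\emptyset$, $\|x^*\|\le\frac12$ and $\|\nabla\omega(x^*)\|\le1$;
\item[(b)] every $l$-blind point $x$ satisfies $\|x-x^*\|^2\ge(K-l+1)\beta^2/64$;
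\item[(c)] condition \eqref{eq:growth} holds for $2\le i\le N$;
\item[(d)] $\psi_1(d_1(x))\le E(x)/2000$ for all $x\in\BB(x^*,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Each $v_i$ is non-negative on $Y_1$ and vanishes at $\bar x$. By induction, $X_i=Y_i\cap\BB(0,2)$, and this set contains $\bar x$. From $\omega(x^*)\le\omega(\bar x)$ we get
\[
\|x^*\|^2+v_N^*\le K\beta^2\le\kappa_N/8 .
\]
Since $v_N^*\ge0$, this proves (a).

(b) As $x^*\in Y_N$, we have $h(u^*)\le s^*\le\rho v_N^*/\kappa_N\le\rho/8$. By \eqref{eq:h}, $z(u^*)\le\beta/4$, so $\ip{a_j}{u^*}\ge\beta/4$ for every $j$. If $x$ is $l$-blind and $\|x\|\le5$, then $\ip{a_j}{u^*-u}\ge\beta/8$ for all $j\ge l$, which gives the claim. If $\|x\|>5$, the claim follows from $K\beta^2\le1$.

For the rest of the proof, let $x\in\BB(x^*,1)$. Then $P_{Y_i}(x)\in\BB(x^*,1)\subseteq\BB(0,2)$, so $d_i(x)=d(x,Y_i)$.

(c) Let $1\le i<N$ and $y=P_{Y_i}(x)$. Let $w\ge0$ be the $v_i$-coordinate of $y$, and put $r=d_i(x)+w$. Since $v_i^*=0$,
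\[
\Gamma_{i+1}(x)+d_i(x)=\tfrac12v_i+d_i(x)\ge r/2 .
\]
Put $\theta=\min\{1,r/\kappa_i\}$. Modify $y$ by setting its $v_i$-coordinate to zero and adding $\theta\kappa_{i+1}$ to its $v_{i+1}$-coordinate. If $\theta<1$, the sum in the definition of $\Pi$ does not decrease. If $\theta=1$, that sum becomes at least $1$. In both cases the new point lies in $Y_{i+1}$, so
\[
d_{i+1}(x)\le r+\theta\kappa_{i+1}.
\]
If $d_{i+1}(x)\le2r$, then $\psi_{i+1}(d_{i+1}(x))\le2\eta r\le r/2$. Otherwise $d_{i+1}(x)\le2\theta\kappa_{i+1}$, and \eqref{eq:homog} and \eqref{eq:scales} give $\psi_{i+1}(d_{i+1}(x))\le\theta\kappa_i/2\le r/2$.

(d) Let $x'=(u',s',v')=P_\Pi(x)$, $r=\|x-x'\|$ and $e=(h(u')-s')_+$. Then $e\le\rho$. Since $h(u)-s$ is $\sqrt2$-Lipschitz,
\[
e\le\min\{(h(u)-s)_+,\rho\}+\sqrt2\,r,\qquad\text{and hence}\qquad e^2\le3E(x).
\]
Adding $e$ to $s'$ and $\kappa_1e/\rho$ to $v_1'$ gives a point of $Y_1$. As $\rho\le\kappa_1$, it follows that $d_1(x)\le r+2\kappa_1e/\rho$. If $d_1(x)\le2r$, then $\psi_1(d_1(x))\le4\eta E(x)$. Otherwise $d_1(x)\le4\kappa_1e/\rho=t_1e/\rho$, and \eqref{eq:homog} gives
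\[
\psi_1(d_1(x))\le t_0e^2/\rho^2=16\eta e^2\le48\eta E(x).
\]
Finally, $48\eta\le1/2000$.
\end{proof}

It remains to build bottom layers that reveal the vectors $a_j$ slowly. We say that an oracle has the \emph{chain property} if, for each $l\le K$, there is a function $O_l$ such that its answer at every $l$-blind point $x$ is $O_l(x;a_1,\dots,a_l)$.

\begin{lem}[A sorting pass]\label{lem:sort}
Let $\beta=\rho$ and $h=z$. There is a map $T_1$ with the chain property and with $\Fix(T_1)=Y_1\cap\BB(0,2)$ which, together with \eqref{eq:upperlayers}, satisfies Assumption~\ref{as:fix}.
\end{lem}

\begin{proof}
Let $H_j$ be the half-space $\{x:z_j(u)\le s\}$, and let $R_j=2P_{H_j}-I$. Explicitly,
\[
R_j(x)=x+(z_j(u)-s)_+\,(a_j,1,0).
\]
This map replaces the pair $(s,z_j)$ by $(\max\{s,z_j\},\min\{s,z_j\})$ and leaves the other $z_{j'}$ unchanged. The non-expansive map $R=R_K\circ\dots\circ R_1$ is thus a pass of bubble sort, which carries the running maximum in the coordinate $s$. The $s$-coordinate of $R(x)$ is $\max\{s,h(u)\}$. Therefore $\|x-R(x)\|\ge(h(u)-s)_+$, and $R(x)=x$ whenever $h(u)\le s$.

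Define the non-expansive map
\[
T_1=\tfrac12(R+P_\Pi)\circ P_{\BB(0,2)} .
\]
It fixes every point of $Y_1\cap\BB(0,2)$. For $x\in\BB(0,2)$ and $y\in Y_1$, applying \eqref{eq:coco} to $R$ and to $P_\Pi$ gives
\begin{equation}\label{eq:sortgap}
\ip{A_1(x)}{x-y}\ge\tfrac14\|x-R(x)\|^2+\tfrac14d(x,\Pi)^2\ge\tfrac14E(x).
\end{equation}
So $T_1$ has no other fixed point in $\BB(0,2)$. It has none outside this ball either, since there $\|T_1(x)-\bar x\|\le\|P_{\BB(0,2)}(x)-\bar x\|<\|x-\bar x\|$. Lemma~\ref{lem:frame} and \eqref{eq:sortgap} now give Assumption~\ref{as:fix}.

Let $x$ be $l$-blind. Its projection onto $\BB(0,2)$ is a multiple of $x$, so it is $l$-blind and satisfies \eqref{eq:blind}. Apply the pass to that point. The maps $R_1,\dots,R_{l-1}$ do not change $z_l$, so after $R_l$ the coordinate $s$ is at least the initial value of $z_l$. By \eqref{eq:blind}, it then exceeds $z_j$ for every $j>l$, and the remaining reflections do nothing. Hence $T_1(x)$ can be computed from $x$ and $a_1,\dots,a_l$.
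\end{proof}

The second bottom layer is a smooth convex function. It serves for the noisy oracle and for Section~4.

\begin{lem}[A smooth bottom layer]\label{lem:smooth}
Let $\beta\ge2\rho\sqrt K$. There are a function $h$ as in \eqref{eq:h} and a convex $1$-smooth function $f_1\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] The zero set of $f_1$ is $Y_1\cap\BB(0,2)$, and $f_1\ge\psi_1(d_1)$ on $\BB(x^*,1)$. The map $T_1=I-\nabla f_1$, together with \eqref{eq:upperlayers}, satisfies Assumption~\ref{as:fix}.
\item[(b)] The oracle $(f_1,\nabla f_1)$ has the chain property.
\item[(c)] If $K=1$, there is a vector field $G_0$, independent of $a_1$, such that $\|\nabla f_1(x)-G_0(x)\|\le2\rho^2/\beta$ at every $1$-blind point $x$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\delta=\beta/(4K)$, let $\Delta$ be the unit simplex in $\RR^K$, and define
\[
h(u)=\frac\rho\beta\max_{w\in\Delta}\Big\{\sum_jw_jz_j(u)-\frac\delta2\|w\|^2\Big\}.
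\]
This function is convex and satisfies \eqref{eq:h}. The maximizer is $w=P_\Delta((z_j(u)/\delta)_j)$, and $\nabla h(u)=-(\rho/\beta)\sum_jw_ja_j$. Thus $\|\nabla h\|\le\rho/\beta\le1$, and $h$ is smooth with constant $\rho/(\beta\delta)\le1/\rho$.

Let $H$ be the convex non-decreasing function with $H(0)=0$ and $H'(r)=\min\{r_+,\rho\}$. Put
\[
f(x)=H(h(u)-s)+\tfrac12d(x,\Pi)^2 .
\]
Then $f$ is convex, vanishes exactly on $Y_1$, and satisfies $f\ge E/2$. Its first term is $3$-smooth, because $H'$ is $1$-Lipschitz and bounded by $\rho$, while $h(u)-s$ is $\sqrt2$-Lipschitz and $1/\rho$-smooth. So $f$ is $4$-smooth. From $0\in\Pi$, $h(0)\le\rho$ and $\rho\le\frac14$, we also get $f(x)\le1+\|x\|^2$ and $\|\nabla f(x)\|\le1+\|x\|$.

To make distant queries uninformative, let $q(x)=4\,d(x,\BB(0,2))^2$ and
\[
\tilde f(x)=\max_{\theta\in[0,1]}\Big\{\theta f(x)+(1-\theta)q(x)-\tfrac12(1-\theta)^2\Big\},\qquad f_1=10^{-3}\tilde f .
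\]
The function $\tilde f$ is convex. The maximizer is $\theta(x)=P_{[0,1]}(1+f(x)-q(x))$, and
\begin{equation}\label{eq:gradmax}
\nabla\tilde f=\theta\nabla f+(1-\theta)\nabla q .
\end{equation}
For $\|x\|\ge5$ we have $q(x)\ge2+\|x\|^2$, so $\theta(x)=0$ and $\tilde f(x)=q(x)-\frac12$. On $\BB(0,5)$ we have $\|\nabla f-\nabla q\|\le30$, so $\theta$ is $30$-Lipschitz there. Since $q$ is $8$-smooth, \eqref{eq:gradmax} shows that $\tilde f$ is $908$-smooth. Hence $f_1$ is $1$-smooth.

(a) We have $\tilde f\ge f$, with equality exactly where $f\ge q$, and in particular on $\BB(0,2)$. Thus $f_1$ vanishes exactly where $f=q=0$, and $f_1\ge E/2000$ on $\BB(0,2)$. Lemma~\ref{lem:frame}(d) gives $f_1\ge\psi_1(d_1)$ on $\BB(x^*,1)$. The map $T_1$ is non-expansive, and $\ip{\nabla f_1(x)}{x-y}\ge f_1(x)$ for all $y\in X_1$ by convexity. Assumption~\ref{as:fix} follows from Lemma~\ref{lem:frame}.

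(b) For $\|x\|\ge5$, the answer does not depend on the vectors $a_j$. Let $x$ be $l$-blind with $\|x\|\le5$. If $w_j>0$ for some $j>l$, the optimality of $w$ gives $z_j-\delta w_j\ge z_l-\delta w_l$. Then $z_j>z_l-\delta$, contrary to \eqref{eq:blind}. So $w$ is supported on $\{1,\dots,l\}$ and is the maximizer over that face of $\Delta$. Hence $h(u)$, $\nabla h(u)$ and $P_\Pi(x)$ can be computed from $x$ and $a_1,\dots,a_l$, and so can $f_1(x)$ and $\nabla f_1(x)$.

(c) Repeat the definitions of $f$ and $f_1$ with $a_1$ replaced by $0$, and call the results $f^0$ and $f_1^0$. Put $G_0=\nabla f_1^0$. The estimates above show that $G_0$ is $1$-Lipschitz and equals $\nabla f_1$ for $\|x\|\ge5$. At a point with $\ip{a_1}u=0$, we have $f=f^0$ and
\[
\nabla f-\nabla f^0=-H'(h(u)-s)\,\frac\rho\beta\,(a_1,0,0).
\]
By \eqref{eq:gradmax}, $\|\nabla f_1-G_0\|\le\rho^2/\beta$ at such a point. A $1$-blind point of $\BB(0,5)$ is within $5\nu$ of such a point. There the difference is at most $\rho^2/\beta+10\nu\le2\rho^2/\beta$.
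\end{proof}

A \emph{method} chooses each query, and finally its output, as a measurable function of a random seed and the previous answers. Its queries may be anywhere in $\RR^n$. The next lemma is the usual random rotation argument \cite{WS}.

\begin{lem}\label{lem:hide}
Let $(a_1,\dots,a_K)$ be a uniformly random orthonormal system in $\RR^m$, where $m\ge K+4K^2/\nu^2$. If a method makes $k<K$ calls to an oracle with the chain property, then its output is $(k+1)$-blind with probability at least $\frac34$.
\end{lem}

\begin{proof}
Consider the simulated run in which the $l$th call is answered by $O_l$. Let $x^1,\dots,x^k$ be its queries and $x^{k+1}$ its output. The point $x^l$ is a function of the seed and of $a_1,\dots,a_{l-1}$. Given these, each $a_j$ with $j\ge l$ is uniform on the unit sphere of a subspace of dimension at least $m-K$. By Markov's inequality,
\[
\Pr\big(|\ip{a_j}{u^l}|>\nu\|u^l\|\big)\le\frac1{\nu^2(m-K)}\le\frac1{4K^2}.
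\]
So, with probability at least $\frac34$, every $x^l$ is $l$-blind. On this event, the actual run agrees with the simulated one, by induction on $l$.
\end{proof}

\subsection{The Main Result}

Fix the moduli, $\mu$ and $\sigma$. Let $\Comp_\sigma(\eps)$ be the least $k$ with the following property. In every dimension, some method makes $k$ calls and outputs a point $\hat x$ with $\EE\|\hat x-x^*\|^2\le\eps^2$, for every problem satisfying Assumption~\ref{as:fix} and every oracle with noise level $\sigma$.

\begin{thm}\label{thm:main}
Let $\psi_1,\dots,\psi_N$ be moduli with $\psi_i(1)\le10^{-5}$, and let $\mu\in(0,1]$ and $\sigma\ge0$. There are constants $c,C>0$, depending only on $N$ and $\mu$, such that for all $0<\eps\le2^{-2N-9}$,
\[
c\,Q_\sigma\big(4^{N+7}\eps^2\big)\ \le\ \Comp_\sigma(\eps)\ \le\ C\,Q_\sigma\big(2^{-N-8}\mu\eps^2\big).
\]
The upper bound is attained by Algorithm~\ref{alg:sam}. In particular, for fixed moduli $\psi_i(t)=\eta_it^{p_i}$ and $P=p_1\cdots p_N$,
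\[
\Comp_\sigma(\eps)=\Theta\big(\eps^{-(2P-2)}+\sigma^2\eps^{-(4P-2)}\big).
\]
\end{thm}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with the least $j$ such that $4^{-j-1}\le\eps^2$. Then $\tau_j\ge2^{-N-8}\mu\eps^2$.

For the lower bound, take $\tau=4^{N+7}\eps^2\le4^{-N-2}$. Since $\rho^2\le\tau^2/16$,
\begin{equation}\label{eq:ratio}
\kappa_N=2^{14}\eps^2,\qquad \frac{\kappa_N}{\rho^2}=16\eta\,4^{-N}\frac\tau{\Psi(\tau)}\ge256 .
\end{equation}
We treat the two terms of $Q_\sigma(\tau)$ separately.

\emph{The first term.} Use Lemma~\ref{lem:sort} with $\beta=\rho$ and $K=\lfloor\kappa_N/(8\rho^2)\rfloor$. Then \eqref{eq:budget} holds, $K\ge32$, and $K\beta^2\ge\kappa_N/16$. Use the exact oracle, which is admissible for every $\sigma$, and choose the vectors $a_j$ as in Lemma~\ref{lem:hide}. If a method makes $k\le K/2$ calls, then Lemmas~\ref{lem:hide} and~\ref{lem:frame}(b) give
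\begin{equation}\label{eq:fail}
\EE\|\hat x-x^*\|^2\ge\frac34\cdot\frac{K\beta^2}{128}\ge\frac{\kappa_N}{4096}>\eps^2 .
\end{equation}
This is an average over the vectors $a_j$, so the method fails on some fixed problem. Hence $\Comp_\sigma(\eps)>K/2\ge\kappa_N/(32\rho^2)$, which is a constant multiple of $\tau/\Psi(\tau)$.

\emph{The second term.} Let $\sigma>0$. Use Lemma~\ref{lem:smooth} with $K=1$ and $\beta^2=\kappa_N/8$, which \eqref{eq:ratio} permits. Put
\[
\pi=\frac{4\rho^4}{\beta^2\sigma^2},\qquad\text{so that}\qquad \frac1\pi=8\eta^2\,4^{-N}\frac{\sigma^2\tau}{\Psi(\tau)^2}.
\]
We claim that $\Comp_\sigma(\eps)>1/(4\pi)$. If $\pi>1$, this follows from the first part, so assume $\pi\le1$.

At a $1$-blind point, let the oracle return
\[
\widehat T_1(x)=x-G_0(x)-\frac\chi\pi\big(\nabla f_1(x)-G_0(x)\big),
\]
where $\chi$ is a fresh Bernoulli variable with mean $\pi$. All other answers are exact. This oracle is unbiased. By Lemma~\ref{lem:smooth}(c), its variance is at most $4\rho^4/(\beta^2\pi)=\sigma^2$.

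Let a method make $k\le1/(4\pi)$ calls, and let $a_1$ be uniform on the unit sphere of $\RR^m$, where $m\ge4(k+1)/\nu^2$. Consider the simulated run in which $\widehat T_1$ is replaced by $I-G_0$. It is independent of $a_1$. By Markov's inequality, its $k$ queries and its output are all $1$-blind with probability at least $\frac34$. Also, all $k$ Bernoulli variables vanish with probability at least $\frac34$. When both events occur, the actual run agrees with the simulated one. Lemma~\ref{lem:frame}(b) gives
\[
\EE\|\hat x-x^*\|^2\ge\frac12\cdot\frac{\beta^2}{64}=\frac{\kappa_N}{1024}>\eps^2 .
\]
Again the method fails for some fixed $a_1$, which proves the claim. The larger of the two lower bounds is at least half their sum.
\end{proof}

The conclusion also holds when the problems are specified by linear regularity.

\begin{cor}\label{cor:linreg}
Fix $\mu\in(0,1]$ and $\vartheta\ge10^5+1$. Consider the problems that satisfy Assumption~\ref{as:fix}(i),(ii) and, for all $i\le N$, condition \eqref{eq:linreg}. The optimal worst-case root-mean-square error after $k$ exact calls is $\Theta(k^{-1/(2^{N+1}-2)})$. For trilevel problems it is $\Theta(k^{-1/6})$.
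\end{cor}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:eb}(b) and Theorem~\ref{thm:upper}. For the lower bound, we check that the problems of Lemma~\ref{lem:sort}, with $\psi_i(t)=\eta t^2$, satisfy \eqref{eq:linreg}.

For $i=1$, take $y=P_{X_1}(x)$ in \eqref{eq:sortgap}. With Lemma~\ref{lem:frame}(d), this gives $\|A_1(x)\|\ge\eta d_1(x)$ on $\BB(x^*,1)$.

For $i\ge2$, the map $A_i$ is a constant vector $a$. Let $x\in\BB(x^*,1)$, $y=P_{X_{i-1}}(x-a)$ and $y'=P_{X_i}(y)$. The non-expansive map $P_{X_{i-1}}T_i$ fixes $x^*$, so $y\in\BB(x^*,1)$. By \eqref{eq:growth} and the projection inequality,
\[
\eta d_i(y)^2\le\ip a{y-x^*}=\ip a{y-y'}\le\ip{x-y}{y-y'}\le\|x-y\|\,d_i(y).
\]
Hence $d_i(x)\le(1+1/\eta)\|x-y\|$.
\end{proof}

\section{An Extension to Composite Multilevel Optimization Problems}

We return to problem \eqref{prob:opt}, in which every lower layer may be non-smooth or constrained. In this section the gaps are
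\[
\Gamma_i=\phi_i-\phi_i(x^*)\quad(1\le i\le N),\qquad \Gamma_{N+1}=\omega-\omega(x^*).
\]

\begin{assume}\label{as:opt}
For given moduli $\psi_1,\dots,\psi_N$ and $\mu\in(0,1]$:
\begin{enumerate}
\item[(i)] each $f_i$ is convex and $1$-smooth, each $g_i$ is proper, lower semi-continuous and convex, and $\omega$ is $1$-smooth and $\mu$-strongly convex;
\item[(ii)] $X_N\neq\emptyset$, each $\phi_i(x^*)$ is finite, $\|x^*\|\le\frac12$, $\|\nabla f_i(x^*)\|\le1$ and $\|\nabla\omega(x^*)\|\le1$;
\item[(iii)] condition \eqref{eq:growth} holds on $\BB(x^*,1)$ for $i=1,\dots,N$.
\end{enumerate}
\end{assume}

The proof of Lemma~\ref{lem:eb}(a) applies to these gaps without change. So, if the middle layers are Lipschitz on the ball, the usual H\"older growth of $\phi_i$ on $X_{i-1}$ gives (iii) after rescaling.

A call at $(x,t)$, with $t>0$, now returns the values and gradients of $\omega$ and of all $f_i$ at $x$, and the points $\prox_{tg_i}(x)$. No proximal map of a sum is available. Define $\Comp_{\rm opt}(\eps)$ as before, with this oracle and Assumption~\ref{as:opt}.

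We replace each middle $g_i$ by its Moreau envelope, as in \cite{Nesterov}, with the tolerance of that layer as the smoothing parameter. Put
\[
\widetilde\Gamma_i=f_i+g_i^{t_{i-1}}-\phi_i(x^*)\quad(2\le i\le N),\qquad
\widetilde\Gamma_1=\Gamma_1,\qquad\widetilde\Gamma_{N+1}=\Gamma_{N+1},\qquad
F_\tau=\sum_{i=1}^{N+1}\lambda_i\widetilde\Gamma_i .
\]
The function $F_\tau$ is $\lambda\mu$-strongly convex. It is the sum of $g_1$ and a convex function with gradient
\begin{equation}\label{eq:gradF}
\nabla f_1(x)+\sum_{i=2}^N\lambda_i\Big(\nabla f_i(x)+\frac{x-\prox_{t_{i-1}g_i}(x)}{t_{i-1}}\Big)+\lambda\nabla\omega(x).
\end{equation}
By \eqref{eq:sums}, this gradient is $3$-Lipschitz for every $\tau$. This is why non-smooth middle layers do not affect the rate. The unknown optimal values only shift $F_\tau$ by a constant, so Algorithm~\ref{alg:acc} does not need them.

\begin{algorithm}[t]
\caption{Accelerated Proximal Gradient for Multilevel Optimization}\label{alg:acc}
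\textbf{Input:} the moduli $\psi_1,\dots,\psi_N$ and the constant $\mu$.\\
\textbf{Initialization:} $x^{[0]}:=0$.\\
\textbf{For} $j=1,2,\dots$ \textbf{do}
\begin{itemize}
\item[] Put $\tau=\tau_j:=2^{-N-8}\mu\,4^{-j}$ and compute \eqref{eq:weights}.
\item[] Starting from $x^{[j-1]}$, run $\lceil14/\sqrt{\lambda\mu}\,\rceil$ iterations of FISTA on $F_\tau$, with $L=3$, the gradient \eqref{eq:gradF} and the map $\prox_{g_1/3}$.
\item[] Output the last iterate as $x^{[j]}$.
\end{itemize}
\textbf{End For}
\end{algorithm}

\begin{lem}\label{lem:F}
Let Assumption~\ref{as:opt} hold and let $\tau\le\frac1{12}$. Then $F_\tau(x^*)\le0$. For all $x\in\BB(x^*,\frac12)$, we have $\widetilde\Gamma_i(x)\ge\ell_i(x)-9t_{i-1}$ for $i=1,\dots,N+1$, and
\begin{equation}\label{eq:Flower}
F_\tau(x)\ge\frac{\lambda\mu}2\|x-x^*\|^2+t_0\sum_{i=1}^N2^{-i}\frac{d_i(x)}{t_i}-18t_0 .
\end{equation}
\end{lem}

\begin{proof}
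The first claim holds because $g_i^t\le g_i$. The bound on $\widetilde\Gamma_1$ follows from Lemma~\ref{lem:tele}. As in the proof of that lemma, $\Gamma_{N+1}(x)\ge\frac\mu2\|x-x^*\|^2+\ell_{N+1}(x)$.

Let $2\le i\le N$ and $t=t_{i-1}\le\frac1{12}$. On $\BB(x^*,1)$, the function $f_i$ is $2$-Lipschitz, and \eqref{eq:growth} gives $\Gamma_i(y)\ge-\|y-x^*\|$. Thus $g_i(y)\ge g_i(x^*)-3\|y-x^*\|$ on this ball, and by convexity everywhere. The definition of the proximal map then gives $\|\prox_{tg_i}(x^*)-x^*\|\le6t\le\frac12$. Hence $y=\prox_{tg_i}(x)$ lies in $\BB(x^*,1)$. With $r=\|x-y\|$, Lemma~\ref{lem:tele} yields
\[
\widetilde\Gamma_i(x)=\Gamma_i(y)+f_i(x)-f_i(y)+\frac{r^2}{2t}\ge\ell_i(x)-t-4r+\frac{r^2}{2t}\ge\ell_i(x)-9t .
\]
Now \eqref{eq:Flower} follows from \eqref{eq:tele} and \eqref{eq:sums}.
\end{proof}

\begin{thm}\label{thm:composite}
There are constants $c,C>0$, depending only on $N$ and $\mu$, such that the following statements hold.
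\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:opt}, Algorithm~\ref{alg:acc} produces $x^{[j]}$ after at most $C\sqrt{Q_0(\tau_j)}$ calls, and $\|x^{[j]}-x^*\|\le2^{1-j}$.
\item[(b)] Let also $j\ge2$, and let $t_0,\dots,t_N$ be the tolerances for $\tau_j$. Then $x=x^{[j]}$ satisfies
\[
d_i(x)\le Ct_i\quad(1\le i\le N),\qquad 0\le\phi_1(x)-\phi_1(x^*)\le Ct_0,\qquad|\omega(x)-\omega(x^*)|\le Ct_N .
\]
If $2\le i\le N$ and $g_i$ is $M$-Lipschitz, then $|\phi_i(x)-\phi_i(x^*)|\le(C+M^2)t_{i-1}$.
\item[(c)] If $\psi_i(1)\le10^{-5}$ for all $i$, and $0<\eps\le2^{-2N-9}$, then
\[
c\,\sqrt{Q_0\big(4^{N+7}\eps^2\big)}\ \le\ \Comp_{\rm opt}(\eps)\ \le\ C\,\sqrt{Q_0\big(2^{-N-12}\mu\eps^2\big)} .
\]
The lower bound holds even when all $g_i$ vanish and the middle layers are linear. For fixed moduli $\psi_i(t)=\eta_it^{p_i}$, we have $\Comp_{\rm opt}(\eps)=\Theta(\eps^{-(P-1)})$.
\end{enumerate}
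\end{thm}

\begin{proof}
(a) Put $b_j=\frac38\,2^{-j}$, so that $b_j^2=36t_0/(\lambda\mu)$ in stage $j$. Let $y_j$ be the minimizer of $F=F_{\tau_j}$. By convexity, $F\le0$ on the segment from $x^*$ to $y_j$. By \eqref{eq:Flower}, $F(x)>0$ whenever $b_j<\|x-x^*\|\le\frac12$. Hence $\|y_j-x^*\|\le b_j$.

We show by induction that $\|x^{[j]}-x^*\|\le3b_j\le2^{1-j}$. This holds for $j=0$. If it holds for $j-1$, then $\|x^{[j-1]}-y_j\|\le7b_j$. Strong convexity and \eqref{eq:fista} give
\begin{equation}\label{eq:stage}
\frac{\lambda\mu}2\|x^{[j]}-y_j\|^2\le F(x^{[j]})-F(y_j)\le\frac{6\cdot49\,b_j^2\lambda\mu}{196}=\frac32\lambda\mu b_j^2=54t_0 .
\end{equation}
So $\|x^{[j]}-y_j\|\le\sqrt3\,b_j$, which completes the induction.

Each iteration makes two calls, and $1/\lambda=2^NQ_0(\tau_j)$. The numbers $\sqrt{Q_0(\tau_j)}$ at least double from one stage to the next, which gives the count.

(b) For $j\ge2$ we have $3b_j\le\frac12$, so Lemma~\ref{lem:F} applies at $x=x^{[j]}$. By \eqref{eq:stage}, $F(x)\le54t_0$. Then \eqref{eq:Flower} gives $d_i(x)\le72\cdot2^it_i$. For every $i\le N+1$, it follows that
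\[
\lambda_i\widetilde\Gamma_i(x)\ge-\lambda_i\big(d_{i-1}(x)+9t_{i-1}\big)\ge-81t_0 .
\]
These $N+1$ terms sum to at most $54t_0$. Each is therefore at most $(54+81N)t_0$ in absolute value, that is, $|\widetilde\Gamma_i(x)|\le Ct_{i-1}$. If $g_i$ is $M$-Lipschitz, then $|\Gamma_i-\widetilde\Gamma_i|\le M^2t_{i-1}/2$.

(c) For the upper bound, take the least $j$ with $2^{1-j}\le\eps$. Then $\tau_j\ge2^{-N-12}\mu\eps^2$.

For the lower bound, take $\tau=4^{N+7}\eps^2$ and
\[
K=\Big\lfloor\sqrt{\kappa_N/(32\rho^2)}\Big\rfloor,\qquad \beta^2=\frac{\kappa_N}{8K}.
\]
By \eqref{eq:ratio}, $K\ge2$. Also \eqref{eq:budget} holds with equality, and $\beta^2\ge4K\rho^2$. Take $\phi_1=f_1$ from Lemma~\ref{lem:smooth}, the other layers from \eqref{eq:upperlayers}, and $g_i=0$ for all $i$. The middle layers are linear, so their gaps are the same as in Section~3. By Lemmas~\ref{lem:frame} and~\ref{lem:smooth}, Assumption~\ref{as:opt} holds and the oracle has the chain property. As in \eqref{eq:fail}, every method that makes at most $K/2$ calls fails on some problem. Finally, $K\ge\frac12\sqrt{\kappa_N/(32\rho^2)}$, which is a constant multiple of $\sqrt{Q_0(\tau)}$ by \eqref{eq:ratio}.
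\end{proof}

\begin{rem}
For a trilevel problem with quadratic growth, the last output available after $k$ calls is at distance $\mathcal O(k^{-1/3})$ from $x^*$. If $g_2$ is Lipschitz, its absolute errors in the top, middle and bottom objectives are $\mathcal O(k^{-2/3})$, $\mathcal O(k^{-4/3})$ and $\mathcal O(k^{-8/3})$.
\end{rem}

\section{Conclusion}

The cost of a convex hierarchy is determined by the composition of the error bounds of its layers. When the layers are given by non-expansive maps, sequential averaging with the weights \eqref{eq:weights} is optimal at every depth, with or without noise. When gradients and proximal maps are available separately, the noise-free cost falls to its square root, and no further. In each setting, the exponent of $1/\eps$ under quadratic growth is exponential in the number of layers.

The lower bounds are worst-case statements: the hard problem depends on $\eps$ and has large dimension, so particular classes of problems may be solved faster. Both algorithms take the moduli as input. We have not determined the cost of adapting to unknown moduli, nor the complexity of \eqref{prob:opt} when a non-smooth bottom layer has sharper than quadratic growth. In that case our upper bound applies with a quadratic $\psi_1$, but we do not prove a matching lower bound.

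\end{document}
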